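# Sharp Dimension Thresholds in the Edgeworth Expansion for Semi-hard Triplet Loss

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how singular an embedding distribution can be before the Edgeworth expansion of the semi-hard triplet loss loses its $O(N^{-1})$ remainder. The distance is squared Euclidean, and the class distribution has Frostman exponent $s$. In the unit ball of $\mathbb R^k$, the remainder $O(N^{-1})$ is guaranteed if and only if $s\ge k/4$. More generally, for $s<k/2$, expansions of high order reach the accuracy $N^{-k/(2k-4s)}$, and examples show that no smaller rate holds in general. On the unit sphere, with $k\ge3$, the threshold drops to $(k-2)/4$, and we find the exact error exponent below it. Neither a density nor Cramér's condition is needed.

## 1. Introduction

The triplet loss trains an embedding by comparing the distances from an anchor to a positive and to a negative sample. Its semi-hard version was introduced for squared distances on the unit sphere [1]. Kimura [2] gave an Edgeworth expansion of this loss, with a uniform $O(N^{-1})$ error bound that assumes a smooth density for the distance difference. An embedding can concentrate on a thin set, however, and then a density need not exist. In classical theory Cramér's condition suffices [3], while a non-lattice law gives only $o(N^{-1/2})$ [4]. Angst and Poly [5] weakened Cramér's condition, and Bobkov [6] characterized the intermediate rates, up to logarithms, through the characteristic function. Dolgopyat and Hafouta [7] related the order of an expansion to the Hölder regularity of the summands. These results do not say which embedding distributions are admissible. A standard $L^2$ estimate, (F2) below, gives Cramér's condition when the Frostman exponent exceeds $k/2$. We know of no earlier sharp result below that value.

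This paper shows that the threshold for the $O(N^{-1})$ remainder is $k/4$ in the ball and $(k-2)/4$ on the sphere. The lower bounds adapt Falconer's lattice construction [8] and hold for the loss itself, at any prescribed margin. The matching upper bounds show that no other geometry is worse. On the sphere, the main step is a bound for sets whose rescaled squared distances are all close to integers.

## 2. Preliminary

Let $\mathbb X$ be either the closed unit ball of $\mathbb R^k$ with $k\ge1$, or the unit sphere of $\mathbb R^k$ with $k\ge3$. Put
$$d=k\ \text{ (ball)},\qquad d=k-2\ \text{ (sphere)},\qquad \beta=\frac{d}{2(d-2s)}\quad(0<s<d/2).$$
The embedded anchor, positive and negative are random points $A,P,Y\in\mathbb X$. We assume that $A$ and $P$ have the same law $\nu$ and that $P$ is independent of $(A,Y)$. A law $\nu$ is *$s$-Frostman* if $\nu(B(x,r))\le Cr^s$ for all balls. The distance difference is $\Delta=|A-Y|^2-|A-P|^2$, with mean $\mu$ and variance $\sigma^2$.

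For a bounded variable $X$, let $Z_N$ be the standardized sum of $N$ independent copies. Let $\Psi_{m,N}$ be its Edgeworth approximation with $m\ge1$ correction terms. Thus $\Psi_{1,N}(z)=\Phi(z)-\gamma_3(z^2-1)\phi(z)/(6\sqrt N)$, where $\gamma_3$ is the skewness. Write
$$R_{m,N}(X)=\sup_z|\mathbb P(Z_N\le z)-\Psi_{m,N}(z)|.$$
Fix a margin $\alpha>0$ and let $\ell(x)=(\alpha-x)1_{\{0<x<\alpha\}}$. For $X=\Delta$, define
$$\mathcal L_N=\mathbb E\,\ell(\mu+\sigma Z_N),\qquad \widetilde{\mathcal L}_{m,N}=\int\ell(\mu+\sigma z)\,d\Psi_{m,N}(z).$$
The calculation in [2] substitutes the law of $\mu+\sigma Z_N$ for that of $\Delta$, so $\mathcal L_N$ is the quantity it expands. Its approximation is $\widetilde{\mathcal L}_{1,N}$, once the sign of the skewness term is corrected to agree with $\Psi_{1,N}'$. Since $\ell$ has total variation $2\alpha$,
$$|\mathcal L_N-\widetilde{\mathcal L}_{m,N}|\le2\alpha R_{m,N}(\Delta).\tag{1}$$

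Write $e(x)=e^{2\pi ix}$, and let $\|x\|$ be the distance from $x$ to $\mathbb Z$. Positive constants $c,C$ may change from line to line. We use four known facts.

**(F1)** ([3, Ch. VI]; see [6, Lemma 2.1] for $m=1$.) If $|X|\le M$ and $\operatorname{Var}X\ge1/M$, there are $t_0\in(0,1/2)$ and $C$, depending only on $m$ and $M$, such that for $T\ge1$,
$$R_{m,N}(X)\le C\Big(N^{-(m+1)/2}+\frac1{T\sqrt N}+\int_{t_0}^T|\mathbb E e(tX)|^N\frac{dt}t\Big).$$

**(F2)** (Double large sieve [9, Lemma 2.4], extended to measures by discretization.) Let $\tau_1,\tau_2$ be measures of mass at most $1$ on $B(0,2)\subset\mathbb R^k$, and let $t\ge1$. If both give mass at most $w$ to every ball of radius $1/t$, then
$$\Big|\iint e(t\langle u,v\rangle)\,d\tau_1(u)\,d\tau_2(v)\Big|\le C_kt^{k/2}w.$$

**(F3)** Consider a lattice of covolume $1$ in $\mathbb R^r$ and a convex body of volume $V$. If the lattice points of the body affinely span $\mathbb R^r$, they number at most $(r+1)!\,V$ (Blichfeldt [10]). If the body is symmetric, its successive minima satisfy $\lambda_1\cdots\lambda_rV\le2^r$ (Minkowski; see [11, Ch. 3]).

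**(F4)** ([12, Lemma 3.5].) For nonzero integers $a,b,n$ and any $\eta>0$, the equation $ax^2+by^2=n$ has $O_\eta((|abn|B)^\eta)$ integer solutions with $|x|,|y|\le B$, where $B\ge1$.

## 3. Main Results

We first reduce the upper bounds to a question about inner products. Let $A',P'$ be further independent copies of $A,P$. Set
$$W=\langle A-A',P-P'\rangle\ \text{ (ball)},\qquad W=\langle A,P-P'\rangle\ \text{ (sphere)},$$
and $\rho(t)=(\mathbb E\|tW\|^2)^{1/2}$. Conditioning on $(A,Y)$ and applying Cauchy–Schwarz gives
$$|\mathbb Ee(t\Delta)|^2\le\mathbb Ee\big(t|P'|^2-t|P|^2+2t\langle A,P-P'\rangle\big).$$
On the sphere the squared norms cancel. In the ball we remove them by conditioning on $(P,P')$ and applying Cauchy–Schwarz again. In both cases $|\mathbb Ee(t\Delta)|^4\le\mathbb E\cos(4\pi tW)$. Since $\cos2\pi x\le1-8\|x\|^2$,
$$|\mathbb Ee(t\Delta)|\le\exp(-2\rho(2t)^2).\tag{2}$$

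The next lemma is a form of [6, Proposition 2.2]. A spacing argument in the style of Esseen [4] avoids logarithmic losses.

**Lemma 3.1.** *Let $X,W$ be bounded variables, let $\rho(t)=(\mathbb E\|tW\|^2)^{1/2}$, and let $a,\theta>0$. Suppose that $|\mathbb Ee(tX)|\le\exp(-a\rho(2t)^2)$ for all $t$, and that $\rho(t)\ge at^{-\theta}$ for all large $t$. Then*
$$R_{m,N}(X)\le C\big(N^{-(m+1)/2}+N^{-1/2-1/(2\theta)}\big),$$
*where $C$ depends on $X$ only through a bound for $|X|$.*

*Proof.* The function $\rho$ is continuous, even and subadditive. It has no positive zero, since all multiples of such a zero would be zeros. Near the origin it is proportional to $|t|$. Hence $\rho(t)\ge c\min(t,t^{-\theta})$ for $t>0$, and $\operatorname{Var}X\ge c$.

Apply (F1) with $T=N^{1/(2\theta)}$. The integral over $[t_0,1/2]$ is exponentially small, so it remains to bound $\int_1^{2T}e^{-aN\rho(t)^2}dt/t$. For an integer $n\ge1$, let
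$$J_n=\{t\in[1,2T]:\rho(t)\le n/\sqrt N\}.$$
Every point of $J_n$ is at least $cTn^{-1/\theta}$. By subadditivity, two points of $J_n$ differ by at most $Cn/\sqrt N$ or by at least $cTn^{-1/\theta}$. So $J_n$ has measure at most $Cn^{1+1/\theta}/\sqrt N$, and the integral is at most
$$\sum_{n\ge1}e^{-a(n-1)^2}\frac{Cn^{1+2/\theta}}{T\sqrt N}\le\frac C{T\sqrt N}.\qquad\square$$

**Proposition 3.2.** *Let $0<s<k/2$. Let $U_1,U_2\in B(0,2)\subset\mathbb R^k$ be independent, with $s$-Frostman laws whose supports span the same subspace. For $W=\langle U_1,U_2\rangle$, we have $\rho(t)\ge ct^{1-k/(2s)}$ for all $t\ge1$.*

*Proof.* We may assume $\rho=\rho(t)\le1/10$, and we must show $t^{k/2}(\rho/t)^s\ge c$. This inequality is stronger for smaller $k$, so we may also assume that the common span is $\mathbb R^k$.

Fix $k$ small balls, each of positive probability for $U_2$, such that any choice of one vector from each has $|\det|\ge c$. By Markov's inequality they contain vectors $v_1,\dots,v_k$ with $\mathbb E\|t\langle U_1,v_i\rangle\|\le C\rho$. Let $\tau_1$ be the restriction of the law of $U_1$ to
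$$\{u:\max_i\|t\langle u,v_i\rangle\|\le C'\rho\}.$$
It has mass at least $9/10$ if $C'$ is large. Inside a ball of radius $1/t$, this set is covered by $O(1)$ balls of radius $C\rho/t$. So $\tau_1$ gives that ball mass at most $C(\rho/t)^s$. Define $\tau_2$ in the same way, with the roles exchanged. By (F2),
$$Ct^{k/2}(\rho/t)^s\ge\mathbb E\cos(2\pi tW)-\tfrac15\ge1-2\pi^2\rho^2-\tfrac15\ge\tfrac12.\qquad\square$$

On the sphere we need to gain a full factor of $t$. The following count provides it. Its last step, slicing a quadric into conics, is a familiar device for counting rational points (see [13]). Here the points are not assumed to lie in a lattice, so one has to be built first.

**Lemma 3.3.** *Let $k\ge3$, $\kappa,\eta>0$, $t\ge1$ and $t^{-1}\le\varepsilon\le t^{-1/2}$. Let $S$ be a subset of the unit sphere of $\mathbb R^k$ such that*
$$|x-y|\ge t^{-1/2},\qquad\big\|t|x-y|^2/2\big\|\le\varepsilon\qquad(x,y\in S,\ x\ne y).$$
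*If $S$ contains the vertices $x_0,\dots,x_k$ of a simplex of volume at least $\kappa$, then $|S|\le C_{k,\kappa,\eta}\,\varepsilon t^{k/2+\eta}$.*

*Proof.* We may assume that $t$ is large.

*Step 1: a lattice.* Let $D(x,y)$ be the integer nearest to $t|x-y|^2/2$, so that $D(x,y)\ge1$ for $x\ne y$. Put $D_0(x)=D(x,x_0)$ and $G(x,y)=D_0(x)+D_0(y)-D(x,y)$. Then
$$|G(x,y)-t\langle x-x_0,y-x_0\rangle|\le3\varepsilon.\tag{3}$$
The main term is a matrix of rank $k$. By multilinearity, every minor of $G$ of order $n\ge k$ is $O_n(t^k\varepsilon^{n-k})$. The minors are integers, so those of order $3k+1$ vanish. The block indexed by $x_1,\dots,x_k$ is positive definite. Hence the rank $r$ of $G$ satisfies $k\le r\le3k$.

Let $L$ be the quotient of $\mathbb Z^S$ by the kernel of $G$. It is a lattice of rank $r$, on which $G$ induces a nondegenerate integral form. Let $u_x\in L$ be the class of the basis vector indexed by $x$. Then $u_{x_0}=0$ and
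$$G(u_x-u_y,u_x-u_y)=2D(x,y)>0\qquad(x\ne y),\tag{4}$$
so the $u_x$ are distinct. Let $K$ be the convex hull of the points $\pm u_x$, and let $V$ be its volume when $L$ has covolume $1$.

Choose $r$ of the $u_x$ with the largest absolute determinant $J$. Cramer's rule gives $V\le2^rJ$. Their Gram determinant is a nonzero integer multiple of $J^2$, and it is also a minor of $G$. Together with (F3), this gives
$$|S|\le CV,\qquad V^2\le Ct^k\varepsilon^{r-k}.\tag{5}$$
The lemma follows if $r\ge k+2$. From now on $r\in\{k,k+1\}$.

*Step 2: a quadric.* On the sphere, $|x-x_0|^2/2=-\langle x-x_0,x_0\rangle$. Write $x_0$ as a combination of the $x_i-x_0$, with bounded coefficients. Then (3) gives a real linear functional $\varphi$ with $D_0(x)=\varphi(u_x)+O(\varepsilon)$ for all $x\in S$.

The convex hull of the points $\pm(u_x,D_0(x))\in L\times\mathbb Z$ therefore has volume $O(\varepsilon V)$. If these points span dimension $r+1$, then (F3) gives $|S|\le C\varepsilon V\le C\varepsilon t^{k/2}$, and we are done. So we may assume that $G(u_x,u_x)=2D_0(x)$ is exactly a linear function of $u_x$.

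*Step 3: a family of planes.* Let $\lambda_1\le\dots\le\lambda_r\le1$ be the successive minima of $K$, attained at independent vectors $b_1,\dots,b_r\in L$. We seek $\lambda'\le1$ and $b\in L\cap2\lambda'K$ such that $\Pi=\operatorname{span}(b_1,b)$ is a plane on which $G$ is nondegenerate, and
$$\lambda_1\lambda'\le4V^{-2/r}.\tag{6}$$
If $r=k$, then $G$ is positive definite, and by (F3) we can take $b=b_2$ and $\lambda'=\lambda_2$.

Let $r=k+1$, and suppose first that $G(b_1,b_1)=0$. Write $b_1=\sum a_xu_x$ with $\sum|a_x|\le\lambda_1$, and put $v=\sum a_x(x-x_0)$. Some $G(b_1,u_y)$ is a nonzero integer, so (3) gives $|v|\ge1/(3t)$. It also gives $t|v|^2\le3\varepsilon\lambda_1^2$. Hence $\lambda_1^{-2}\le27\varepsilon t$, and
$$V\le2^r\lambda_1^{-r}\le C(\varepsilon t)^{(k+1)/2}\le C\varepsilon t^{1+(k-1)/4}\le C\varepsilon t^{k/2}.$$
The lemma then follows from (5).

Suppose instead that $G(b_1,b_1)\ne0$. Since $G$ is positive definite on a hyperplane, it has rank at least $2$ on $\operatorname{span}(b_1,b_2,b_3)$. So the quadratic form $G(b_1,b_1)G(b,b)-G(b_1,b)^2$ in $b$ is nonzero at one of $b_2,b_3,b_2+b_3$. Take that vector as $b$, and take $\lambda'=\lambda_3$. As $r\ge4$, we have $(\lambda_1\lambda_3)^{r/2}\le\lambda_1^2\lambda_3^{r-2}\le\lambda_1\cdots\lambda_r$, which gives (6).

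Each plane $u_x+\Pi$ contains at least $1/(\lambda_1\lambda')$ lattice points of $4K$, and $4K$ has $O(V)$ lattice points. So the $u_x$ lie on $O(V^{1-2/r})$ translates of $\Pi$. By (5) and $\varepsilon t\ge1$, this number is $O(\varepsilon t^{k/2})$. For $r=k+1$ we use here that $(k-1)^2/(k+1)\le k-2$.

*Step 4: points in one plane.* Fix $x$ such that $u_x+\Pi$ contains at least three of the $u_y$. By Step 2, their differences $w=u_y-u_x$ satisfy $G(w,w)=\psi(w)$ for one linear functional $\psi$. Choose two distinct nonzero differences $w_1,w_2$. They are independent, since by (4) the relation $w_2=aw_1$ would force $a^2=a$.

Their Gram matrix $H$ is therefore nonsingular. The integers $z_i=2G(w,w_i)-H_{ii}$ determine $w$. They and the entries of $H$ are $O(t)$. Since $\psi(w_i)=H_{ii}$, the equation for $w$ says that $z^TH^{-1}z=g^TH^{-1}g$, where $g=(H_{11},H_{22})^T$. Equivalently,
$$(H_{22}z_1-H_{12}z_2)^2+(\det H)z_2^2=H_{11}H_{22}^2(H_{11}+H_{22}-2H_{12}).$$
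The right side is positive by (4). By (F4), each plane contains $O(t^\eta)$ of the $u_y$. $\square$

**Proposition 3.4.** *Let $\nu$ be $s$-Frostman on the sphere. If $\theta\ge1$ and $s(1+\theta)>(k-2)/2$, then $\rho(t)>t^{-\theta}$ for all large $t$.*

*Proof.* Suppose that $\rho(t)\le t^{-\theta}$ for a large $t$, and put $\Lambda=\log t$. We first pass from an average to all pairs, by the standard device of a maximal dissociated set [11, Ch. 4].

Choose $p_0$ on the sphere with $\mathbb E\|t\langle A,P-p_0\rangle\|\le t^{-\theta}$. The set
$$S_1=\{p\in\operatorname{supp}\nu:\mathbb E\|t\langle A,p-p_0\rangle\|\le\Lambda t^{-\theta}\}$$
has measure at least $1-1/\Lambda$. Take a maximal family $v_1,\dots,v_n\in S_1-p_0$ whose $2^n$ subset sums are more than $t^{-1-\theta}$ apart. Comparing volumes gives $2^n\le(C(n+1)t^{1+\theta})^k$, so $n\le C\Lambda$. By maximality, each element of $S_1-p_0$ is within $t^{-1-\theta}$ of a combination of the $v_i$ with coefficients in $\{0,\pm1\}$. Let
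$$S_2=\Big\{x\in S_1:\sum_i\|t\langle x,v_i\rangle\|\le n\Lambda^2t^{-\theta}\Big\}.$$
Then $\nu(S_2)\ge1-2/\Lambda$, and $\|t\langle x,y-p_0\rangle\|\le(n\Lambda^2+1)t^{-\theta}$ for all $x,y\in S_2$. Since $|x-y|^2/2=\langle x,x-p_0\rangle-\langle x,y-p_0\rangle$,
$$\big\|t|x-y|^2/2\big\|\le\varepsilon:=C\Lambda^3t^{-\theta}\qquad(x,y\in S_2).\tag{7}$$

Let $j$ be the dimension of the affine hull of $\operatorname{supp}\nu$. Since $\nu(S_2)\to1$, the set $S_2$ contains points $x_0,\dots,x_j$ spanning a simplex of $j$-volume at least $c$. Extend them to a maximal $t^{-1/2}$-separated subset $S\subset S_2$. Then $|S|\le C_\eta t^{d/2+\eta}$ for every $\eta>0$. For $j=k$ this is Lemma 3.3 with tolerance $\max(\varepsilon,1/t)$. For $j<k$ it follows from separation, as $S$ lies on a sphere of dimension at most $k-2$.

Each $x\in S_2$ has some $y\in S$ with $|x-y|<t^{-1/2}$. By (7), in fact $|x-y|\le\sqrt{2\varepsilon/t}\le C\Lambda^2/t$. The numbers $t\langle x-y,x_i-x_0\rangle$ are thus $O(\Lambda^2)$, and by polarization they are within $4\varepsilon$ of integers. Given $y$, these integers determine $x$ up to $O(\varepsilon/t)$. The Frostman bound now gives
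$$\tfrac12\le\nu(S_2)\le C_\eta\Lambda^{2k}t^{d/2+\eta}\big(\Lambda^3t^{-1-\theta}\big)^s.$$
This is false for small $\eta$ and large $t$. $\square$

**Theorem 3.5 (Upper bounds).** *Let $\nu$ be $s$-Frostman.*

1. *In the ball, if $0<s<k/2$, then $R_{m,N}(\Delta)\le C(N^{-(m+1)/2}+N^{-\beta})$ for every $m$.*
2. *On the sphere, if $s>(k-2)/4$, then $R_{1,N}(\Delta)\le C/N$. If $0<s\le(k-2)/4$, then $R_{1,N}(\Delta)\le C_\eta N^{-\beta+\eta}$ for every $\eta>0$.*

*The constants depend on $\nu$ but not on how $Y$ is drawn. The same bounds, multiplied by $2\alpha$, hold for the error in the loss.*

*Proof.* In the ball, apply Proposition 3.2 to $A-A'$ and $P-P'$, which have the same $s$-Frostman law, and put $\theta=d/(2s)-1$. Then $1/2+1/(2\theta)=\beta$. On the sphere, apply Proposition 3.4 with $\theta=1$ if $s>d/4$, and with $\theta$ slightly above $d/(2s)-1$ otherwise. Conclude by (2), Lemma 3.1 and (1). $\square$

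The argument also covers the loss computed on a batch.

**Corollary 3.6.** *In the setting of Theorem 3.5(1), suppose that $\nu$ gives no mass to hyperplanes and that $\mathbb P(0<\Delta<\alpha)>0$. Then $R_{m,N}(\ell(\Delta))=O(N^{-(m+1)/2}+N^{-\beta})$.*

*Proof.* The semi-hard region is open, so it contains a product of three balls of some probability $a>0$. Conditionally on this product, $\ell(\Delta)=\alpha-\Delta$ and $P$ is independent of $(A,Y)$. Hence (2) holds for the conditional laws, with their own $\rho$. These laws of $A$ and $P$ are at most $C\nu$, so Proposition 3.2 applies to $A-A'$ and $P-P'$. Finally,
$$|\mathbb Ee(t\ell(\Delta))|\le1-a+ae^{-2\rho(2t)^2}\le e^{-a\rho(2t)^2},$$
and Lemma 3.1 applies. $\square$

We turn to the lower bounds. In the ball, the next construction is essentially Falconer's [8].

**Lemma 3.7.** *Let $0<s<d/2$. There are an $s$-Frostman law $\nu$ on $\mathbb X$ with nonzero mean, finite sets $E_j\subset\mathbb X$, and numbers $C_j\ge j$ and $t_j$ such that, for all $j\ge1$:*

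1. *$\langle x,y\rangle\in t_j^{-1}\mathbb Z$ for all $x,y\in E_j$;*
2. *every point of $\operatorname{supp}\nu$ is within $C_jt_j^{-d/(2s)}$ of $E_j$.*

*The construction is inductive, and $t_j$ can be taken arbitrarily large after $C_j$ is fixed.*

*Proof.* Let $0<\delta\le1/4$, and take finitely many points $x_i\in\mathbb X$, with $|x_i|\le3/4$ in the ball. We claim that there are $c'>0$ and arbitrarily large $t$ admitting sets $F_i\subset\mathbb X\cap B(x_i,\delta/2)$ with the following properties. They have a common size $n\ge c't^{d/2}$, all inner products in $\bigcup F_i$ lie in $t^{-1}\mathbb Z$, and
$$|F_i\cap B(x,r)|\le C_*\big(1+n(r/\delta)^s\big)\quad\text{for all }x,r,\tag{8}$$
where $C_*$ depends only on $k$ and $s$.

In the ball, take $t=q^2$ for a large integer $q$, and let the $F_i$ be congruent cubes of points of $q^{-1}\mathbb Z^k$ with side comparable to $\delta$.

Partition the sphere into $O(\delta^{1-k})$ cells of diameter at most $\delta/4$. For large $R$, consider the points $z\in\mathbb Z^k$ with $R\le|z|\le2R$, and write $\hat z=z/|z|$. Group them by $|z|^2$ and by the cell of $\hat z$. This gives $O(R^2\delta^{1-k})$ classes.

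For $r\le1$, we count pairs $z\ne z'$ with $|z|=|z'|$ and $|\hat z-\hat z'|\le r$. Write $z-z'=gu$ with $g\ge1$ and $u$ primitive. Given $g$ and $u$, the point $z$ lies in a coset of $\mathbb Z^k\cap u^\perp$. This lattice has covolume $|u|$ and contains $k-1$ independent vectors of length at most $|u|\le2R$. So the number of pairs is at most
$$C\sum_{g\ge1}\ \sum_{0<|u|\le2rR/g}\frac{R^{k-1}}{|u|}\le CR^{2k-2}r^{k-1},$$
where we used $k\ge3$.

Let $I(z)$ be the sum of $|\hat z-\hat z'|^{-s}$ over the other members $z'$ of the class of $z$. Put $n_0=R^{k-2}\delta^{k-1}$. Summing over dyadic $r\le\delta$ shows that $I$ has average $O(n_0\delta^{-s})$. Hence some class contains $n\ge cn_0$ points with $I(z)\le Cn_0\delta^{-s}$. Their projections $\hat z$ form a set $F$ satisfying (8).

Rational matrices are dense in $SO(k)$, by the Cayley transform. For each cell and each $i$, fix one that maps the cell into $B(x_i,\delta/2)$. These matrices have a common denominator $q$ independent of $R$. Let $F_i$ be the corresponding images of $F$, and let $t=q^2|z|^2$ for $z$ in the chosen class. This proves the claim.

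Let $E_0$ be a single point, of norm $1/2$ in the ball, and put $\delta_j=|E_j|^{-1/s}/4$. Obtain $E_j=\bigcup F_i$ and $t_j$ by applying the claim to $E_{j-1}$ and $\delta_{j-1}$. Then $\delta_j\le C_jt_j^{-d/(2s)}$, with $C_j\ge j$ independent of $t_j$. Distinct points of $E_j$ are at least $t_j^{-1/2}$ apart. Take $t_j$ so large that $\delta_j\le\delta_{j-1}/2$ and $6\delta_j<t_j^{-1/2}$.

The balls $B(x,\delta_j)$, $x\in E_j$, are then disjoint and nested in those of the previous generation. Let $\nu$ give each of them mass $1/|E_j|$. If $\delta_j\le r\le\delta_{j-1}$, a ball $B(x,2r)$ meets at most one $F_i$. So (8) gives
$$\nu(B(x,r))\le C_*\big((4\delta_j)^s+(8r)^s\big)\le Cr^s.$$
The support lies within $1/4$ of $E_0$, so the mean is nonzero. $\square$

For these laws the distribution of $Z_N$ has gaps of very small probability. The loss jumps at only one point, so we must arrange for that point to detect them. We do this by varying a mixing weight in the negative class.

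**Theorem 3.8 (Lower bounds).** *Fix $0<s<d/2$, $\alpha>0$ and $m\ge1$, and put $\theta=d/(2s)-1$. In the ball, let $\omega_N$ be any positive sequence tending to $0$. On the sphere, let $\omega_N=(\log N)^{-3/\theta}$. There are independent $A,P,Y\in\mathbb X$ with $s$-Frostman laws, the first two equal, such that*
$$|\mathcal L_N-\widetilde{\mathcal L}_{m,N}|\ge\omega_NN^{-\beta}\quad\text{for infinitely many }N.$$

*Proof.* *Step 1: the example.* Use Lemma 3.7. Put $\lambda_j=C_j$ in the ball and $\lambda_j=\log t_j$ on the sphere, and let $N_j=\lfloor t_j^{2\theta}\lambda_j^{-4}\rfloor$. Choose $t_j$ so large that $\lambda_j\ge C_j$ and $N_j>j$. In the ball, require also $\omega_{N_j}\le\lambda_j^{-3/\theta}$.

We drop the index $j$ and take all limits as $j\to\infty$. With $\delta=C_jt^{-1-\theta}$ and $h=1/(2t\sqrt N)$, we have
$$t\delta\sqrt N\le1/\lambda,\qquad h\asymp\lambda^{-2/\theta}N^{-\beta},\qquad\omega_NN^{-\beta}=o(h).\tag{9}$$

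Let $A,P,Y'$ be independent with law $\nu$. Put $Y=\xi Y'$, where the independent sign $\xi$ equals $-1$ with probability $p\in[1/4,3/4]$. Then $\mu=bp$ with $b=4|\mathbb EA|^2>0$. The loss is $\mathcal L_N(p)=\mathbb E_p\ell(T_p)$, where
$$T_p=N^{-1/2}\sum_{i\le N}\Delta_i-(\sqrt N-1)bp.$$

*Step 2: a gap at the mining boundary.* Replacing $A,P,Y'$ by nearest points of $E_j$ gives $\Delta=\Delta'+\Delta''$, with $\Delta'\in t^{-1}\mathbb Z$ and $|\Delta''|\le16\delta$. Thus
$$\sqrt N\,T_p=\sum\Delta_i'+Q-x(p),$$
where $Q=\sum(\Delta_i''-\mathbb E_p\Delta'')$ and $x(p)=(N-\sqrt N)bp-N\mathbb E_p\Delta''$. The function $x$ is affine, with slope asymptotic to $Nb$. So the set
$$\mathcal P_j=\{p\in[1/4,1/2]:tx(p)\in[1/8,3/8]+\mathbb Z\}$$
has measure tending to $1/16$. We claim that, uniformly for $p\in\mathcal P_j$,
$$\mathbb P_p(0<T_p\le h)=o(h).\tag{10}$$

The event in (10) forces $|Q|\ge1/(8t)$. By Hoeffding's inequality and (9), it has probability at most $2e^{-c\lambda^2}$. On the sphere this is $o(h)$.

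In the ball, split the batch into two nearly equal halves. One half contributes at least $1/(16t)$ to $Q$ in absolute value, which has probability at most $2e^{-c\lambda^2}$ for each half. Given that half, the standardized sum of the other must lie in an interval of length $O(h)$. By Theorem 3.5(1), applied with a sufficiently high order, this has probability $O(h+N^{-\beta})$, uniformly in $p$. The product is $o(h)$ by (9). This proves (10).

*Step 3: moving across the gap.* For $p\in\mathcal P_j$, put $q=p+h/((\sqrt N-1)b)$. Then $T_q=T_p-h$ as functions of the sample, and
$$\mathcal L_N(q)-\mathcal L_N(p)=\big(\mathbb E_q\ell(T_q)-\mathbb E_p\ell(T_q)\big)+\mathbb E_p\big[\ell(T_p-h)-\ell(T_p)\big].\tag{11}$$
Let $g$ be the density of $\mathcal N(\mu,\sigma^2)$ at the parameter $p$. The normal approximations below are uniform in $p$, by the central limit theorem for bounded triangular arrays.

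The difference $\ell(w-h)-\ell(w)$ equals $h$ on $(h,\alpha]$. Its absolute value is at most $h$ on $(\alpha,\alpha+h)$ and at most $\alpha$ on $(0,h]$, and it vanishes elsewhere. By (10), the second term of (11) is $h\int_0^\alpha g+o(h)$.

For the first term, let $M$ be the number of negative signs in the batch. For $u\in[p,q]$,
$$\frac d{du}\mathbb E_u\ell(T_q)=\sqrt N\,\mathbb E_u[\ell(T_q)\Xi_u],\qquad\Xi_u=\frac{M-Nu}{\sqrt N\,u(1-u)}.$$
Under $\mathbb P_u$, the pair $(T_q,\Xi_u)$ is asymptotically normal, with first marginal $g$, second mean $0$ and covariance $b$. The function $\ell$ is bounded and continuous away from $0$, and $\Xi_u$ is bounded in $L^2$. Therefore
$$\mathbb E_u[\ell(T_q)\Xi_u]=-b\int_0^\alpha(\alpha-w)g'(w)\,dw+o(1)=b\Big(\alpha g(0)-\int_0^\alpha g\Big)+o(1).$$
Integrating over $[p,q]$ and adding the second term gives
$$\mathcal L_N(q)-\mathcal L_N(p)=\alpha g(0)h+o(h),$$
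where $g(0)$ is bounded below uniformly in $p$.

*Step 4: a single weight.* The approximation $\widetilde{\mathcal L}_{m,N}(p)$ is a smooth function of finitely many moments of $\Delta$, with derivative in $p$ bounded uniformly in $N$. It changes by $O(q-p)=o(h)$ between $p$ and $q$. So for large $j$ the error is at least $ch$ at $p$ or at $q$.

The shift $q-p$ does not depend on $p$. Hence the set of weights in $[1/4,3/4]$ with error at least $ch$ has measure at least $1/40$ for all large $j$. Some weight belongs to infinitely many of these sets, and (9) completes the proof. $\square$

An $s$-Frostman law is also Frostman for every smaller exponent. Theorems 3.5 and 3.8 therefore give the thresholds.

**Corollary 3.9.** *Fix $\alpha>0$ and $s>0$. In the ball, the bound $|\mathcal L_N-\widetilde{\mathcal L}_{m,N}|=O(N^{-(m+1)/2})$ holds for all triplet laws with $s$-Frostman $\nu$ if and only if*
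$$s\ge\frac{mk}{2(m+1)}.$$
*In particular, the $O(N^{-1})$ remainder of the first-order expansion is guaranteed exactly when $s\ge k/4$. On the sphere it is guaranteed when $s>(k-2)/4$ and can fail when $s<(k-2)/4$.*

## 4. Concluding Remarks

- In the examples of Theorem 3.8, $\mathbb Ee(t_j\Delta)\to1$. Cramér's condition thus fails, and $\Delta$ has no absolutely continuous part. For $d/4<s<d/2$ they nevertheless satisfy the $O(N^{-1})$ bound.
- The term $\alpha g(0)h$ in the lower bound comes from the jump that mining creates at $\Delta=0$. No fixed choice of margin removes it, and neither do further cumulant corrections.
- On the sphere, the endpoint $s=(k-2)/4$ is settled only up to a factor $N^\eta$, and the thresholds for $m\ge2$ are not determined. We have not treated the circle or the unsquared distance.
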